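\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ol}{\overline}
\newcommand{\esc}{\varepsilon_{\mathsf{sc}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof of Low-Dimensional Adaptation\\ Under Flexible Coefficient Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

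\begin{document}
\maketitle

\begin{abstract}
Cai, Jiao and Li showed that a wide family of stochastic diffusion samplers reaches accuracy $\varepsilon$ in total variation (TV) distance within $\wt O(k/\varepsilon)$ steps, where $k$ is the intrinsic dimension of the data. Their argument follows densities through a system of truncated auxiliary chains. We give a short, self-contained proof of their main theorem, for the same coefficients and with the same logarithmic factors. It uses one comparison chain, one exponential moment bound, and two integration-by-parts identities. The proof also gives the stronger bound $\wt O(k^2/T^2)$ on the discretization error of $T$ steps in Kullback--Leibler (KL) divergence.
\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model turns noise into data by repeatedly applying an estimate of the score function \citep{ho2020,song2021}. Each step costs a network evaluation, so the number of steps matters. For data of intrinsic dimension $k$ in $\R^d$, one hopes that this number is governed by $k$ and not by $d$.

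The samplers considered here use score estimates $s_t$ and take the form
\begin{equation}\label{eq:sampler}
Y_T\sim\cN(0,I_d),\qquad Y_{t-1}=\frac{1}{\sqrt{\alpha_t}}\big(Y_t+\eta_ts_t(Y_t)+\sigma_tZ_t\big),\quad t=T,\dots,2,
\end{equation}
with independent standard Gaussian vectors $Z_t$. \citet{liyan2024b} and \citet{liang2025} proved a TV error of $\wt O(k/T)$ for coefficients $(\eta_t,\sigma_t)$ that reproduce the noise level of the forward process exactly. \citet{cai2026} extended this rate to coefficients that reproduce it only approximately. The extension is delicate because the score is then queried at a slightly wrong noise level. In high dimension, the marginals at two nearby noise levels can be almost mutually singular.

These proofs compare densities pointwise on typical sets, and much of their length goes into managing those sets. This suggests a question:
\begin{center}
\emph{Can the rate $k/T$ for flexible coefficients be obtained from mean-square estimates alone?}
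\end{center}

\paragraph{Our contribution}
We show that it can. We compare \eqref{eq:sampler} with a chain that follows the exact probability flow and then adds the same noise as the sampler. This device comes from the ambient-dimension analyses of \citet{lijiao2024}, \citet{jain2025} and \citet{jiao2025}. Apart from the score error, the KL chain rule then leaves two mean-square errors: the change of the posterior mean along the flow, and its change under a wrong noise level.

The new step is to bound both in terms of $k$ by the same calculation. The posterior density solves a heat equation along the flow, and this yields two energy identities. Applied to the posterior mean, they bound the first error. Applied to a tilted posterior entropy, they bound the second. The intrinsic dimension enters once, through an exponential moment bound.

\section{Preliminaries and problem setup}\label{sec:setup}

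The setting is that of \citet{cai2026}.

\paragraph{Forward process.}
Let $X_0\sim\mu$ be the data, and let $Z\sim\cN(0,I_d)$ be independent of $X_0$. With $\ab_t=\prod_{i\le t}\alpha_i$, the forward marginals are $X_t=\sqrt{\ab_t}X_0+\sqrt{1-\ab_t}Z$. The schedule is
\begin{equation}\label{eq:schedule}
\ab_T=T^{-C_0},\qquad \ab_{t-1}=\ab_t+h\,\ab_t(1-\ab_t)\quad(2\le t\le T),\qquad h\coloneqq\frac{C_1\log T}{T},
\end{equation}
for large constants $C_0,C_1$. By Tweedie's formula, the score $s_t^\star=\nabla\log p_{X_t}$ is
\begin{equation}\label{eq:tweedie}
s_t^\star(y)=\frac{\sqrt{\ab_t}\,\E[X_0\mid X_t=y]-y}{1-\ab_t}.
\end{equation}

\paragraph{Update coefficient choices.}
The motivating examples are DDPM \citep{ho2020}, improved DDPM \citep{nichol2021} and Analytic-DPM \citep{bao2022}. All three take $\eta_t=1-\alpha_t$, and their variances $\sigma_t^2$ agree with $1-\alpha_t$ to first order.

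\paragraph{Intrinsic low-dimensional structure.}
Let $\mathcal X$ be the support of $\mu$, and let $N$ be the smallest size of an $\varepsilon$-net of $\mathcal X$ at scale $\varepsilon=T^{-c_\varepsilon}$. The constant $c_\varepsilon$ is sufficiently large; $c_\varepsilon\ge C_1$ is enough. The assumptions on the data are
\[
\log N\le C_{\mathsf{cover}}\,k\log T\qquad\text{and}\qquad \sup_{x\in\mathcal X}|x|\le T^{c_R},
\]
where $|\cdot|$ is the Euclidean norm. As usual $k\ge1$. (The proof needs only $k\log T\gtrsim1$, which is automatic when $N\ge2$.)

\section{Results}

Following \citet{cai2026}, define the effective variances
\begin{equation}\label{eq:v}
v_T=1-\ab_T,\qquad \alpha_tv_{t-1}=\Big(1-\frac{\eta_t}{1-\ab_t}\Big)^2v_t+\sigma_t^2\quad(2\le t\le T).
\end{equation}
The associated marginals, noise deviations and score error are
\[
\wh X_t=\sqrt{\ab_t}X_0+\sqrt{v_t}Z,\qquad
\delta_t=\frac{v_t}{1-\ab_t}-1,\qquad
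\esc^2=\frac1T\sum_{t=1}^T\E\big|s_t(\wh X_t)-s_t^\star(\wh X_t)\big|^2.
\]

\begin{theorem}\label{thm:main}
Let $C_\eta,C_\sigma,c>0$ be arbitrary constants, and suppose that for all $t$,
\begin{equation}\label{eq:hyp}
\eta_t\le C_\eta(1-\alpha_t),\qquad \sigma_t^2\ge C_\sigma(1-\alpha_t),\qquad |\delta_t|\le\ol\delta\coloneqq\frac{c\log^2T}{T}.
\end{equation}
There are $C,C'>0$, depending only on the constants above, such that in every dimension $d$,
\begin{equation}\label{eq:TV}
\TV(\wh X_1,Y_1)\le\TV(X_T,Y_T)+C\Big(\frac{k\log^4T}{T}+\esc\log^{3/2}T\Big).
\end{equation}
If $T\ge C'k\log^3T$, then also
\begin{equation}\label{eq:KL}
\KL(\wh X_1\,\|\,Y_1)\le\KL(X_T\,\|\,Y_T)+C\Big(\frac{k^2\log^8T}{T^2}+\esc^2\log^3T\Big).
\end{equation}
\end{theorem}

The complete proof is in Appendices~\ref{sec:analysis} and~\ref{sec:lemmas}. We first relate the statement to the original one.

\paragraph{The initialization term.}
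Convexity of KL divergence and the formula for two Gaussians give
\[
\KL(X_T\,\|\,Y_T)\le\frac{\ab_T}{2}\E|X_0|^2+\frac d2\big(-\ab_T-\log(1-\ab_T)\big)\le\frac12\big(T^{2c_R-C_0}+dT^{-2C_0}\big).
\]
So $\TV(X_T,Y_T)\le1/T$ once $C_0$ is large enough that $C_0\ge2c_R+2$ and $T^{2C_0-2}\ge d$. Then \eqref{eq:TV} becomes
\[
\TV(\wh X_1,Y_1)\lesssim\frac{k\log^4T}{T}+\esc\log^{3/2}T,
\]
which is Theorem~1 of \citet{cai2026}.

That paper leaves the requirement on $C_0$ implicit: its Lemma~4 takes the initial error to be at most $T^{-4}$. We display the term because no proof can remove it for unrestricted $d$. Indeed, fix a large $T$ and admissible coefficients, and take $X_0=0$ with exact scores. Then $Y_1\sim\cN(0,\wt v_1I_d)$, where $\wt v_t$ obeys the recursion in \eqref{eq:v} but starts from $\wt v_T=1$. Hence $\wt v_1>v_1$, and $\TV(\wh X_1,Y_1)\to1$ as $d\to\infty$.

\paragraph{Low-dimensional adaptation in KL divergence.}
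By \eqref{eq:KL}, with exact scores $\wt O(k/\varepsilon)$ steps give KL error $\varepsilon^2$, which is stronger than TV error $\varepsilon$. The constant $c$ in \eqref{eq:hyp} need not be small. Condition \eqref{eq:hyp} allows negative $\eta_t$, and the proof covers that case.

\paragraph{Comparison with the existing proof.}
To our knowledge, the argument of \citet{cai2026} is the only earlier proof of this theorem. It uses five auxiliary sequences, four of which have an absorbing state. It builds typical sets, localizes the posterior on them, and compares the posteriors at two noise levels. It then changes variables and expands a log-determinant to obtain a recursion for densities. A separate KL argument handles the score error. The printed text states the summed Jacobian bound of its Lemma~3, and the remainder bound behind its Lemma~4, without full derivations.

Here a single auxiliary chain has exactly the marginals $\wh X_t$, and one use of the chain rule handles all sources of error. There are no typical sets, absorbing states, determinants or density expansions. Beyond elementary inequalities, we quote only the standard properties of KL divergence and the fact that the flow of a bounded Lipschitz field transports a smooth solution of its continuity equation.

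\section{Other related works}

\paragraph{Adaptation to low-dimensional structures.}
\citet{liyan2024a} showed that the DDPM step count adapts to the covering dimension. \citet{potaptchik2024} and \citet{huang2024} obtained KL bounds of order $k/T$, which give $\sqrt{k/T}$ in TV. \citet{wainwright2026} gives a short KL analysis in terms of denoising errors, also of first order in the step size. \citet{aghapour2026b} prove information-theoretic KL and TV bounds for the variance-matched DDPM update, the latter through killed chains. Posterior moment bounds related to Lemma~\ref{lem:moment} appear in \citet{chen2026} and \citet{aghapour2026a}. Our proof of that lemma uses the classical Bhattacharyya coefficient of two Gaussians.

\paragraph{Estimates along the probability flow.}
\citet{jain2025} and \citet{jiao2025} prove KL bounds of order $d^2/T^2$, and are the closest works in method. In particular, Jain and Zhang control the derivative of the score along the flow by integration by parts. The first half of the proof of Lemma~\ref{lem:key} is an intrinsic-dimension form of that idea. The first identity in \eqref{eq:traces} is the covariance identity of stochastic localization used by \citet{benton2024}, and Lemma~\ref{lem:energy} is a computation of Bakry--\'Emery type \citep{bakry2014}. At a single noise level, the root mean square acceleration of the flow can be of order $d^{5/4}$ \citep{gao2026}. This explains why our estimates are integrated over noise levels.

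\section{Discussion}

The proof gives a direct reading of the recursion \eqref{eq:v}. Its first term is the variance left after a stretch of probability flow, and its second is the variance added back. The sampler differs from this exact scheme only in which posterior mean it uses.

The added noise is what converts mean-square error into KL divergence. Our argument therefore does not cover the companion result for deterministic samplers with exact scores \citep[Theorem~2]{cai2026}. It would be interesting to find an equally short proof of that result.

\appendix

\section{Analysis}\label{sec:analysis}

\subsection{Preliminaries}

\paragraph{The posterior.}
For $\lambda\in\R$, put $\theta=e^{-\lambda}$ and $V_\lambda=\theta X_0+Z$. Let $p=p(\lambda,z)$ be the density of $V_\lambda$, and let $\phi$ be the standard Gaussian density. The posterior density of $X_0$ relative to $\mu$, and posterior averages, are
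\[
r(\lambda,x,z)=\frac{\phi(z-\theta x)}{p(\lambda,z)},\qquad \av F=\int F\,r\,\mu(\mathrm dx).
\]
Expectations $\E F$ and $L^q$ norms $\|F\|_q$ refer to $F(\lambda,X_0,V_\lambda)$. Thus $\E\av F=\E F$ and $\|\av F\|_q\le\|F\|_q$. Gradients are taken in $z$. Set
\[
M=\av x,\qquad \xi=\theta(x-M),\qquad J=\av{\xi\xi^\top}\succeq0.
\]
Differentiating $\phi(z-\theta x)=rp$ and its $\mu$-integral $p$ gives
\begin{equation}\label{eq:basic}
\nabla r=r\xi,\qquad \theta\nabla M=J,\qquad \partial_\lambda(rp)=\dv(\theta x\,rp),\qquad \partial_\lambda p=\dv(\theta Mp).
\end{equation}

Since $\mathcal X$ is bounded, $p$ and its derivatives have Gaussian tails. For the same reason $M$, $\log r$, all real powers of $r$, and all their derivatives grow at most exponentially in $|z|$, uniformly in $x\in\mathcal X$ and locally uniformly in $\lambda$. This justifies every differentiation under an integral and every integration by parts below.

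\paragraph{Two perturbations of the posterior mean.}
The last identity in \eqref{eq:basic} is the continuity equation for the probability flow
\[
\frac{\mathrm dz_u}{\mathrm du}=-e^{-u}M(u,z_u).
\]
This field is bounded and Lipschitz in $z$, locally uniformly in $u$. So $z_\lambda\sim V_\lambda$ implies $z_u\sim V_u$ for all $u$. For $g\in\R$, let $\ol M^g(\lambda,z)$ be the average of $M(u,z_u)$ along the trajectory with $z_\lambda=z$, over $u$ between $\lambda$ and $\lambda-g$, with weight proportional to $e^{-u}$. Set $\ol M^0=M$. Integrating the flow gives
\begin{equation}\label{eq:flow}
V_\lambda+\theta(e^g-1)\,\ol M^g(\lambda,V_\lambda)\overset{\mathrm d}=V_{\lambda-g}.
\end{equation}
The second perturbation is the tempered mean
\[
\wt M^\delta=\frac{\av{x\,r^\delta}}{\av{r^\delta}}.
\]
It is the posterior mean computed as if the noise variance were $1/(1+\delta)$ instead of $1$.

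\paragraph{Three lemmas.}
The implied constants in these lemmas are absolute. Define
\[
q=12+\log_2N,\qquad K=32q,\qquad S=\exp\Big(\frac{|\log r|+|\xi|^2}{K}\Big)\ge1.
\]
Directly from the definition,
\begin{equation}\label{eq:envelope}
|\log r|\le KS,\qquad |\xi|^2\le KS,\qquad \tr J\le K\av S,\qquad r^\beta\le S\ \text{ for }|\beta|\le1/K.
\end{equation}
The first lemma lets us treat $S$ as a constant.

\begin{lemma}\label{lem:moment}
If $\lambda\ge\log\varepsilon$, then $\|S\|_{12}\le\|S\|_q\le2$, and every function $F\ge0$ of $z$ satisfies
\begin{equation}\label{eq:weight}
\E[\av SF]\lesssim\E F+K^{-3}\|F\|_2.
\end{equation}
\end{lemma}

The second lemma concerns the derivative along the flow and the Laplacian weighted by $p$,
\[
\sD F=\partial_\lambda F-\theta M\cdot\nabla F,\qquad \sL F=p^{-1}\dv(p\nabla F).
\]

\begin{lemma}\label{lem:energy}
For each $x\in\mathcal X$ we have $\sD r=\sL r$. If $G(\lambda,z)$ is smooth, has the growth described above, and satisfies $\sD G=\sL G+b$, then
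\begin{align}
\frac12\frac{\mathrm d}{\mathrm d\lambda}\E G^2&=-\E|\nabla G|^2+\E[Gb],\label{eq:E1}\\
\frac12\frac{\mathrm d}{\mathrm d\lambda}\E|\nabla G|^2&=-\E\big[\sL G\,(\sL G+b)\big]+\E\big[\nabla G^\top J\,\nabla G\big].\label{eq:E2}
\end{align}
\end{lemma}

These two lemmas yield the one estimate needed for the theorem.

\begin{lemma}\label{lem:key}
Let $0<\rho\le1/(2K)$, and let $I\subset[\log\varepsilon,\infty)$ be a compact interval. There is a function $f\ge0$ on $I$ with $\int_If\lesssim K^2(1+|I|)$ such that
\[
\theta^2\,\E\big|\ol M^g-\wt M^\delta\big|^2\lesssim\rho\int_{\lambda-\rho}^{\lambda+\rho}f(u)\diff u
\]
whenever $|g|\le\rho$, $|\delta|\le\rho$ and $[\lambda-\rho,\lambda+\rho]\subset I$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\rho=(4C_\eta+1)h+2\ol\delta\asymp\log^2T/T$, and note that $K\lesssim k\log T$. We may assume $T\ge C'k\log^3T$ with $C'$ large, since otherwise \eqref{eq:TV} is trivial. Then $T$ is large and $\rho\le1/(2K)$. Define
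\[
\lambda_t=\frac12\log\frac{v_t}{\ab_t},\qquad a_t=\frac{\eta_t}{1-\ab_t},\qquad g_t=-\log(1-a_t),\qquad \omega_t=\frac{a_t^2(1-\ab_t)}{\sigma_t^2}.
\]
For $t\ge2$, the schedule \eqref{eq:schedule} gives $1-\alpha_t=h\alpha_t(1-\ab_t)$ and $\alpha_t\ge1/2$. Hence, by \eqref{eq:hyp},
\begin{equation}\label{eq:coef}
a_t\le C_\eta h\le\tfrac12,\qquad g_t\le2C_\eta h,\qquad \omega_t\lesssim a_t^2/h.
\end{equation}

\paragraph{Step 1: the comparison chain.}
Write $z=y/\sqrt{v_t}$, and note that $\wh X_t/\sqrt{v_t}=V_{\lambda_t}$. As a function of $x$, the likelihood of $X_t=y$ given $X_0=x$ is proportional to $r(\lambda_t,x,z)^{1+\delta_t}$. So \eqref{eq:tweedie} reads
\begin{equation}\label{eq:drift}
y+\eta_ts_t^\star(y)=(1-a_t)y+a_t\sqrt{\ab_t}\,\wt M^{\delta_t}(\lambda_t,z).
\end{equation}
Replace $\wt M^{\delta_t}$ by $\ol M^{g_t}$ to define a chain, started from $W_T=\wh X_T=X_T$:
\[
W_{t-1}=\frac1{\sqrt{\alpha_t}}\Big((1-a_t)W_t+a_t\sqrt{\ab_t}\,\ol M^{g_t}\big(\lambda_t,W_t/\sqrt{v_t}\big)+\sigma_tZ_t\Big).
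\]
Suppose $W_t\sim\wh X_t$. Multiplying \eqref{eq:flow} by $(1-a_t)\sqrt{v_t}$ shows that the sum of the first two terms in the bracket has the law of $\sqrt{\ab_t}X_0+(1-a_t)\sqrt{v_t}Z$. Then \eqref{eq:v} gives $W_{t-1}\sim\wh X_{t-1}$. By induction, $W_t\sim\wh X_t$ for all $t$.

The transitions of $W$ and $Y$ are Gaussian with the same covariance $\sigma_t^2I_d/\alpha_t$. By \eqref{eq:drift}, their means differ by
\[
\alpha_t^{-1/2}\big(a_t\sqrt{\ab_t}\,(\ol M^{g_t}-\wt M^{\delta_t})+\eta_t(s_t^\star-s_t)\big).
\]
Also $a_t^2\ab_t/\sigma_t^2=(1+\delta_t)e^{-2\lambda_t}\omega_t$ and $\eta_t^2/\sigma_t^2\le\omega_t$. Data processing and the chain rule therefore give $\KL(\wh X_1\,\|\,Y_1)\le\KL(X_T\,\|\,Y_T)+\mathcal E$, where
\begin{equation}\label{eq:E}
\mathcal E=\sum_{t=2}^T\omega_t\Big(2e^{-2\lambda_t}\,\E\big|(\ol M^{g_t}-\wt M^{\delta_t})(\lambda_t,V_{\lambda_t})\big|^2+\E\big|(s_t-s_t^\star)(\wh X_t)\big|^2\Big).
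\end{equation}

\paragraph{Step 2: the weights.}
Let $\ell_t=\frac12\log\frac{1-\ab_t}{\ab_t}$. Then $e^{2(\ell_t-\ell_{t-1})}=1+h/(1-h\ab_t)$ and $\lambda_t-\ell_t=\frac12\log(1+\delta_t)$, so
\begin{equation}\label{eq:grid}
h/4\le\ell_t-\ell_{t-1}\le h,\qquad |\lambda_t-\ell_t|\le\ol\delta.
\end{equation}
Dropping $\sigma_t^2$ from \eqref{eq:v} gives $g_t\ge\lambda_t-\lambda_{t-1}$. Together with \eqref{eq:coef}, this gives
\[
|g_t|\le4C_\eta h-g_t\le4C_\eta h+\lambda_{t-1}-\lambda_t.
\]
On any set $B$ of consecutive indices the sum telescopes, and \eqref{eq:grid} yields
\[
\sum_{t\in B}|g_t|\le4C_\eta h|B|+2\ol\delta.
\]
In particular $|g_t|\le\rho$, so $\omega_t\lesssim g_t^2/h\le\rho|g_t|/h$. For any $u\in\R$, the indices $t\ge2$ with $|\lambda_t-u|\le\rho$ lie in $B=\{t\ge2:|\ell_t-u|\le2\rho\}$, and $|B|\le17\rho/h$. Consequently,
\begin{equation}\label{eq:overlap}
\sum_{t:\,|\lambda_t-u|\le\rho}\omega_t\lesssim\frac{\rho^2}{h}\qquad\text{for every }u\in\R.
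\end{equation}
The same bound holds for each single $\omega_t$.

\paragraph{Step 3: summation.}
Take $I=[\ell_1-1,\ell_T+1]$. Since $\ell_T\ge1$ and $\ell_T-\ell_1\le C_1\log T\le c_\varepsilon\log T$, we have $I\subset[\log\varepsilon,\infty)$ and $|I|\lesssim\log T$. Apply Lemma~\ref{lem:key} to each term of \eqref{eq:E}, and then use \eqref{eq:overlap}:
\[
\mathcal E\lesssim\frac{\rho^2}{h}\Big(\rho\int_If+T\esc^2\Big)
\lesssim\frac{\log^3T}{T}\big(\rho K^2\log T+T\esc^2\big)
\lesssim\frac{k^2\log^8T}{T^2}+\esc^2\log^3T.
\]
This proves \eqref{eq:KL}.

Finally, start the sampler from $X_T$ instead of $Y_T$. This changes its output law by at most $\TV(X_T,Y_T)$ and removes the initial KL term in Step~1. Pinsker's inequality gives $\TV(\wh X_1,Y_1)\le\TV(X_T,Y_T)+\sqrt{\mathcal E/2}$, which proves \eqref{eq:TV}.\qed

\section{Proof of lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:moment}}

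Partition $\mathcal X$ into at most $N$ Borel cells of diameter at most $2\varepsilon\le2/\theta$. Let $x$ lie in a cell $A$ with $\mu(A)>0$. Restricting the integral to $A$ and applying Jensen's inequality gives
\[
\frac1{r(\lambda,x,\theta x+Z)}=\int e^{\theta(x'-x)\cdot Z-\theta^2|x'-x|^2/2}\,\mu(\mathrm dx')\ge\mu(A)\,e^{w\cdot Z-2},
\]
where $w$ is the $\mu$-average of $\theta(x'-x)$ over $x'\in A$. Since $|w|\le2$, we get $\E[r\mid X_0=x]\le e^4/\mu(A)$. Summing over cells gives $\E r\le e^4N$. Also $\E[1/r]=\iint p\diff z\diff\mu=1$.

Next, let $X_0'$ be a conditionally independent copy of $X_0$ given $V_\lambda$, and write $r'=r(\lambda,X_0',V_\lambda)$. The triple $(X_0,X_0',V_\lambda)$ has law $rr'p\,\mu(\mathrm dx)\mu(\mathrm dx')\diff z$. Therefore
\[
\E\frac{e^{\theta^2|X_0-X_0'|^2/8}}{\sqrt{rr'}}
=\iint e^{\theta^2|x-x'|^2/8}\Big(\int\sqrt{\phi(z-\theta x)\phi(z-\theta x')}\diff z\Big)\mu(\mathrm dx)\mu(\mathrm dx')=1,
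\]
because the inner integral equals $e^{-\theta^2|x-x'|^2/8}$. Now $\xi=\theta\,\E[X_0-X_0'\mid X_0,V_\lambda]$, so Jensen's inequality and Cauchy--Schwarz give
\[
\E e^{|\xi|^2/16}\le\E e^{\theta^2|X_0-X_0'|^2/16}\le\big(\E\sqrt{rr'}\big)^{1/2}\le(\E r)^{1/2}.
\]
Combining these bounds,
\[
\E S^q=\E e^{(|\log r|+|\xi|^2)/32}\le\tfrac12\,\E\big[r+1/r+e^{|\xi|^2/16}\big]\le e^4N\le2^q.
\]
For \eqref{eq:weight}, use $S\le4+4(S/4)^{q/2}$ and Cauchy--Schwarz:
\[
\E[\av SF]=\E[SF]\le4\,\E F+4\cdot2^{-q/2}\|F\|_2.
\]
It remains to note that $2^{-q/2}=2^{-K/64}\lesssim K^{-3}$.\qed

\subsection{Proof of Lemma~\ref{lem:energy}}

The product rule and the last identity in \eqref{eq:basic} give, for any $F(\lambda,z)$,
\[
p\,\sD F=\partial_\lambda(Fp)-\dv(\theta MFp).
\]
For $F=r$, by \eqref{eq:basic}, the right side equals $\dv(\xi rp)=\dv(p\nabla r)$. So $\sD r=\sL r$.

Integrating the same display in $z$ gives $\frac{\mathrm d}{\mathrm d\lambda}\E F=\E[\sD F]$. Integration by parts gives $\E[F\,\sL G]=-\E[\nabla F\cdot\nabla G]$. Hence
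\[
\frac12\frac{\mathrm d}{\mathrm d\lambda}\E G^2=\E[G\,\sD G]=-\E|\nabla G|^2+\E[Gb].
\]
Since $\theta\nabla M=J$ is symmetric, $\sD\nabla G=\nabla\sD G+J\nabla G$. Therefore
\[
\frac12\frac{\mathrm d}{\mathrm d\lambda}\E|\nabla G|^2=\E[\nabla G\cdot\sD\nabla G]=-\E[\sL G\,\sD G]+\E[\nabla G^\top J\nabla G].
\]
These are \eqref{eq:E1} and \eqref{eq:E2}.\qed

\subsection{Proof of Lemma~\ref{lem:key}}

We compare each of $\ol M^g$ and $\wt M^\delta$ with $M$.

\paragraph{Motion along the flow.}
Let $f_1=\theta^2\E|\sD M|^2$. The difference $|\ol M^g-M|$ is at most the integral of $|\sD M(u,z_u)|$ over $|u-\lambda|\le\rho$. Since $z_u\sim V_u$ and $e^{-u}\asymp\theta$ on this range, Cauchy--Schwarz gives
\begin{equation}\label{eq:part1}
\theta^2\E|\ol M^g-M|^2\lesssim\rho\int_{\lambda-\rho}^{\lambda+\rho}f_1.
\end{equation}

To bound $\int_If_1$, set $m_j=\E\tr(J^j)$. Then
\[
\E|M|^2=\E|X_0|^2-e^{2\lambda}m_1,\qquad \E\|\nabla M\|_{\mathsf F}^2=e^{2\lambda}m_2.
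\]
Because $M=\int xr\diff\mu$ is linear in $r$, we have $\sD M=\sL M$. Summing \eqref{eq:E1} and \eqref{eq:E2} over the coordinates of $M$, with $b=0$, gives respectively
\begin{equation}\label{eq:traces}
m_2=m_1+\frac12\frac{\mathrm dm_1}{\mathrm d\lambda},\qquad f_1=m_3-m_2-\frac12\frac{\mathrm dm_2}{\mathrm d\lambda}.
\end{equation}
On $I$, \eqref{eq:envelope} and Lemma~\ref{lem:moment} give
\[
0\le m_1\le2K,\qquad 0\le m_2\le\|\tr(J^2)\|_2\le4K^2,\qquad m_3\le K\,\E[\av S\tr(J^2)]\lesssim Km_2+1.
\]
Integrating the first identity in \eqref{eq:traces} yields $\int_Im_2\lesssim K(1+|I|)$. The second then yields $\int_If_1\lesssim K^2(1+|I|)$.

\paragraph{Wrong noise level.}
For $|\beta|\le\rho$, define the tilted entropy and its energy,
\[
G_\beta=\av{r^\beta\log r},\qquad H_\beta=\E|\nabla G_\beta|^2.
\]
We have $\av{r^\delta}=\int r^{1+\delta}\diff\mu=1+\int_0^\delta G_\beta\diff\beta$. Take gradients and use $\nabla r=r\xi$:
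\[
(1+\delta)\av{r^\delta}\,\theta(\wt M^\delta-M)=(1+\delta)\av{r^\delta\xi}=\int_0^\delta\nabla G_\beta\diff\beta.
\]
By Jensen's inequality and \eqref{eq:envelope}, $\av{r^\delta}^{-2}\le\av{r^{-2\delta}}\le\av S$. Hence
\begin{equation}\label{eq:tempered}
\theta^2|\wt M^\delta-M|^2\le2\rho\int_{-\rho}^{\rho}\av S\,|\nabla G_\beta|^2\diff\beta.
\end{equation}

To estimate $H_\beta$, write $G_\beta=\int\psi(r)\diff\mu$ with $\psi(r)=r^{1+\beta}\log r$. The chain rule gives $\sD\psi(r)=\psi'(r)\sD r$ and $\sL\psi(r)=\psi'(r)\sL r+\psi''(r)|\nabla r|^2$. Since $\sD r=\sL r$,
\[
b\coloneqq\sD G_\beta-\sL G_\beta=-\av{r\psi''(r)|\xi|^2},\qquad \nabla G_\beta=\av{\psi'(r)\xi},
\]
where
\[
\psi'(r)=r^\beta\big(1+(1+\beta)\log r\big),\qquad r\psi''(r)=r^\beta\big(1+2\beta+\beta(1+\beta)\log r\big).
\]
By \eqref{eq:envelope} and $|\beta|\le1/(2K)$, we have $|G_\beta|+|b|\lesssim K\av{S^3}$ and $|\nabla G_\beta|\lesssim K^{3/2}\av{S^3}$. As $\|S\|_{12}\le2$ on $I$,
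\begin{equation}\label{eq:sizes}
\|G_\beta\|_2+\|b\|_2\lesssim K,\qquad \big\||\nabla G_\beta|^2\big\|_2\lesssim K^3.
\end{equation}
In particular, \eqref{eq:weight} gives
\begin{equation}\label{eq:weighted}
\E\big[\av S|\nabla G_\beta|^2\big]\lesssim H_\beta+1.
\end{equation}

The first energy identity bounds $H_\beta$ on average. Integrating \eqref{eq:E1} over $I$ and using \eqref{eq:sizes} gives $\int_IH_\beta\lesssim K^2(1+|I|)$. So the function
\[
f_2=\frac1\rho\int_{-\rho}^{\rho}(H_\beta+K)\diff\beta
\qquad\text{satisfies}\qquad
\int_If_2\lesssim K^2(1+|I|).
\]

The second energy identity bounds $H_\beta$ at one point by its local average. Use $-\sL G_\beta(\sL G_\beta+b)\le b^2/4$ and $J\preceq K\av SI_d$ in \eqref{eq:E2}. With \eqref{eq:sizes} and \eqref{eq:weighted}, this gives
\[
\frac12\frac{\mathrm dH_\beta}{\mathrm d\lambda}\le\frac14\E b^2+K\,\E\big[\av S|\nabla G_\beta|^2\big]\lesssim K(H_\beta+K).
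\]
Since $K\rho\le1/2$, Gr\"onwall's inequality gives $H_\beta(\lambda)+K\lesssim H_\beta(u)+K$, and hence $f_2(\lambda)\lesssim f_2(u)$, for all $u\in[\lambda-\rho,\lambda]$. Taking expectations in \eqref{eq:tempered} and using \eqref{eq:weighted}, we conclude that
\begin{equation}\label{eq:part2}
\theta^2\E|\wt M^\delta-M|^2\lesssim\rho^2f_2(\lambda)\lesssim\rho\int_{\lambda-\rho}^{\lambda}f_2.
\end{equation}
The lemma follows from \eqref{eq:part1} and \eqref{eq:part2} with $f=f_1+f_2$.\qed

\end{document}
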